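# Channel Noise Makes Plain Riemannian SGD Converge: Curvature-Free Guarantees for Low-Rank Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian stochastic gradient descent (SGD) with a truncated singular value decomposition (SVD) is the standard way to train a model of exactly rank $R$. It suits over-the-air (OTA) federated learning because each update has only $(M+N-R)R$ coordinates. However, the fixed-rank manifold is not closed and its curvature is unbounded. Existing analyses therefore assume that the smallest singular value stays away from zero, or they change the algorithm. We prove that Gaussian receiver noise removes the need for either. For every positive noise level, every initialization, and every smooth loss with bounded stochastic gradients, the unmodified iteration finds an $\epsilon$-approximate Bouligand stationary point in $O(\epsilon^{-4})$ rounds, the order achieved by unconstrained SGD. The guarantee covers the normal part of the gradient, which is never transmitted. With decreasing step sizes, convergence to a non-stationary point has probability zero. At an explicit noise level, the number of rounds is linear in $R$ and polylogarithmic in the matrix dimensions.

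## I. Introduction

Low-rank weight matrices reduce the cost of storing, applying and transmitting a model. Xue and Lau [1] proposed to train them in a wireless federated learning (FL) system directly on the manifold of rank-$R$ matrices. Each step projects a stochastic gradient on the tangent space and restores the rank by a truncated SVD. Their aim was an exactly low-rank model, an uplink cost independent of the number of devices, and convergence despite channel noise.

Convergence is a long-standing difficulty for this iteration. The curvature of the manifold at $X$ is of order $1/s_R(X)$, where $s_R$ is the smallest nonzero singular value. Bonnabel [2] motivated Riemannian SGD with this manifold, but the compactness hypothesis of his analysis need not hold on it. Vandereycken [3] enforced compactness with a penalty on the pseudoinverse, and observed that the penalty is unnecessary in practice. Schneider and Uschmajew [4] noted the difficulty of certifying rank-deficient limits from tangent information alone. Levin, Kileel and Boumal [5] then showed that the deterministic method can converge to a non-stationary point while its Riemannian gradient tends to zero. They called this an *apocalypse*.

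The known remedies change the method, by rank reduction [6], [7] or by second-order steps on a smooth parameterization [5], [8]. They use exact derivatives. Hou, Li and Zhang [9] proved avoidance of certain spurious limits of rank $R-1$ for a positive semidefinite least-squares problem. Recent stochastic analyses assume a lower bound on $s_R$ along the trajectory [10], [11], assume summable truncation errors in a rank-adaptive scheme [12], or bound the gradient of a factorized objective [13], which can vanish at non-stationary matrices. General results on escaping saddles on manifolds [14] need uniform regularity constants. We know of no convergence rate for plain Riemannian SGD on this manifold that covers general losses and makes no assumption on the trajectory.

This paper proves such a rate. The contributions are as follows.

- **Convergence at Every Noise Level:** Gaussian noise of any positive variance gives the complexity $O(\epsilon^{-4})$ for a stationarity notion that excludes apocalypses (Theorem 1). No constant depends on a singular value of any iterate, including the first.
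- **Nearly Dimension-Free Complexity:** At a noise variance of order $B^2\log^4(M)/M$, where $B$ bounds the gradients, the leading term of the complexity is $O(R\log^4 M)$ times the usual bound for Euclidean SGD (Theorem 2).
- **Control of the Curvature Along the Trajectory:** We show that the noise repels the iterates from lower ranks, and that harmful curvature produces enough descent to pay for itself. The analysis covers steps longer than $s_R$, where the retraction has no useful Taylor expansion.

Section II gives the system model and Section III the problem formulation. Section IV states the algorithm, Section V presents the convergence analysis, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, with singular vectors $\mathbf u_i,\mathbf v_i$. The pseudoinverse is $X^\dagger$, and $\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ is the symmetric dilation. $\mathrm{SVD}_R(Y)$ is a best approximation of rank at most $R$, and $\mathcal N(Y)=Y-\mathrm{SVD}_R(Y)$. The symbol $\mathrm D$ denotes a derivative. The constants $C,c>0$ may change between lines and are absolute unless stated otherwise.

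## II. System Model

### A. Federated Learning Model

A server and $K$ devices train a matrix $X\in\mathbb R^{M\times N}$ of rank $R$, where $1\le R<N\le M$. Device $k$ draws a mini-batch $\zeta_k$ and evaluates a loss $f_k(X;\zeta_k)$. The data distributions may differ between devices. The objective is
$$F(X)=\frac1K\sum_{k=1}^K\mathbb E f_k(X;\zeta_k).\tag{1}$$

### B. Communication Model

The downlink is error-free. When the devices simultaneously send real vectors $\mathbf x_k$, the server obtains, after a fixed rescaling,
$$\frac1K\sum_{k=1}^K h_k\mathbf x_k+\sigma\mathbf z.\tag{2}$$
Here $\mathbf z$ is standard Gaussian and $\sigma>0$. The residual gains $h_k$ are bounded, have mean one, and are independent of the data, as under truncated channel inversion. We collect the gains and mini-batches in $\zeta$ and put $f(X;\zeta)=K^{-1}\sum_k h_kf_k(X;\zeta_k)$.

### C. Why the Usual Descent Argument Fails

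Take $M=N=2$, $R=1$ and $F(X)=\sin X_{22}$. At $X=\mathrm{diag}(s,0)$ the Riemannian gradient is zero. The matrix with all entries equal to $s$ has rank one, lies at distance $\sqrt3\,s$, and has loss $\sin s$. Letting $s\to0$ shows that no uniform quadratic upper bound holds on the manifold. In particular, the inequality in [1, Lemma 1] needs a factor depending on $1/s_R$.

The example also shows that noise is needed. If $\sigma=0$, the iteration stays at $\mathrm{diag}(s,0)$ forever. This point can be arbitrarily close to the non-stationary point $0$.

## III. Problem Formulation

Let $\mathcal M_R$ be the manifold of rank-$R$ matrices. We consider the problem on its closure,
$$\mathscr P:\quad \min F(X)\quad\text{subject to}\quad \operatorname{rank}X\le R.\tag{3}$$
For a compact SVD $X=U\Sigma V^T\in\mathcal M_R$, the normal and tangent projections are
$$P_X^\perp W=(I-UU^T)W(I-VV^T),\qquad P_X=I-P_X^\perp.\tag{4}$$

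A feasible point is *Bouligand stationary* (B-stationary) if its tangent cone contains no descent direction. At rank $R$ this means $P_X\nabla F(X)=0$. At lower rank it means $\nabla F(X)=0$ [5]. A small Riemannian gradient says nothing about the second condition, so we require more.

**Definition 1 (Approximate B-Stationarity).** A point $X\in\mathcal M_R$ is *$(\epsilon,\beta)$-stationary* if
$$\|P_X\nabla F(X)\|\le\epsilon,\qquad \|\nabla F(X)\|_2\le\epsilon+\beta s_R(X).\tag{5}$$

For $\epsilon=0$, these are the fixed points of projected gradient descent with step $1/\beta$ [15], a method that uses all $MN$ entries of the gradient.

**Proposition 1 (Stability Under Limits).** *If $X_j\to X$ and $X_j$ is $(\epsilon_j,\beta)$-stationary with $\epsilon_j\to0$, then $X$ is B-stationary.*

*Proof.* If $X$ has rank $R$, use the continuity of $P_X$. Otherwise $s_R(X_j)\to0$, and (5) gives $\nabla F(X)=0$. ∎

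## IV. Riemannian SGD with OTA Aggregation

The scheme of [1] keeps separate local models and aggregates their randomly precoded factors. Its aggregation error persists at consensus. For example, if $K=2$, $R=1$ and both devices hold $X$, an ideal channel returns $0$ or $2X$ with equal probability. We keep the Riemannian step of [1], apply it to one shared model, and aggregate tangent coordinates. Tangent aggregation is also used in [11].

> **Algorithm 1.** Choose any $X_0\in\mathcal M_R$ and a step size $\eta$. For $t=0,1,\dots$:
> 1. The server broadcasts the compact SVD of $X_t$.
> 2. Each device sends the coordinates of $P_{X_t}\nabla f_k(X_t;\zeta_{k,t})$ in a common orthonormal basis of the tangent space.
> 3. The server subtracts $\eta$ times the received tangent vector from $X_t$ and applies $\mathrm{SVD}_R$.

A round costs $(M+N-R)R$ real uplink channel uses, for any $K$. The resulting iteration is
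$$X_{t+1}=\mathrm{SVD}_R(X_t+\xi_t),\quad \xi_t=P_{X_t}W_t,\quad W_t=-\eta\big(\nabla f(X_t;\zeta_t)+\sigma Z_t\big),\tag{6}$$
where $Z_t$ is a standard Gaussian $M\times N$ matrix. The block $U^T(X_t+\xi_t)V$ is almost surely invertible, so every iterate has rank exactly $R$.

## V. Convergence Analysis

**Assumption 1.**

1. (Sampling) The $\zeta_t$ are i.i.d. and independent of the i.i.d. matrices $Z_t$, and $\mathbb E\nabla f(X;\zeta)=\nabla F(X)$.
2. (Bounded Gradient) $\|\nabla f(X;\zeta)\|\le B$ for all $X$ and $\zeta$.
3. (Smoothness) Each $\nabla f(\cdot\,;\zeta)$ is $L$-Lipschitz on $\mathbb R^{M\times N}$.
4. (Finite Gap) $\Delta=F(X_0)-\inf_{\mathcal M_R}F<\infty$.

These are conditions on the loss in Euclidean space, of the kind used in [1]. We assume them, and $\eta\le1/L$, throughout.

Put $\nu=B^2+\sigma^2M$ and $w=\eta\sqrt\nu$. Standard Gaussian estimates give $\mathbb E\|W_t\|_2^k\le Cw^k$ for $k\le4$, conditionally on the past. Also $\|\xi_t\|_2\le2\|W_t\|_2$. At $X\in\mathcal M_R$ define
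$$G=\nabla F(X),\quad g=P_XG,\quad \lambda=\|G\|_2,\quad s=s_R(X),\quad \mu=\frac\lambda s,\quad \kappa=\sum_{i\le R}\frac{w^2}{s_i(X)^2+w^2}.\tag{7}$$
A subscript $t$ means evaluation at $X_t$. In Lemmas 2–5, symbols without a subscript refer to $X_0$.

The ratio $\mu$ measures the effect of curvature on the loss, and $\kappa$ is a soft count of the singular values smaller than one step. Our error measure is
$$\mathcal E(X)=\|g\|^2+\min\{\lambda^2,\ \eta B^2\mu\}.\tag{8}$$
If $\mathcal E(X)\le\epsilon^2$, then $X$ is $(\epsilon,\epsilon^2/(\eta B^2))$-stationary.

We begin with the geometry of one step.

**Lemma 1 (Truncation Error).** *Let $X\in\mathcal M_R$, $s=s_R(X)$, $\xi=P_X\xi$ and $\omega=\|\xi\|_2$.*

*(a) The matrix $X+\xi$ has rank at most $2R$, and for $1\le j\le R$,*
$$s_{R+j}(X+\xi)\le\min\Big\{\omega,\ \frac{3\omega^2}{s_{R+1-j}(X)+\omega}\Big\}.$$

*(b) $\|\mathcal N(X+\xi)+P_X^\perp(\xi X^\dagger\xi)\|\le C\omega^3\|X^\dagger\|^2$.*

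*(c) On the ball $\|Y-X\|_2\le s/4$, the map $\mathcal N$ is smooth, and for $1\le k\le3$,*
$$\|\mathrm D^k\mathcal N(Y)[E_1,\dots,E_k]\|\le Cs^{1-k}\|E_1\|\prod_{j\ge2}\|E_j\|_2.$$
*If $Y$ has rank $R$, then $\mathrm D\mathcal N(Y)=P_Y^\perp$.*

*Proof.* See Appendix A. ∎

**Lemma 2 (One-Step Descent).** *We have*
$$\mathbb EF(X_1)-F(X_0)\le-\eta\|g\|^2+4LRw^2+\mathcal L,\tag{9}$$
*where*
$$\mathcal L\le CRw^2\mu\qquad\text{and}\qquad \mathcal L\le\eta^2B^2\mu\,\mathbf 1_{s>w}+CBw\kappa.\tag{10}$$

*Proof.* See Appendix B. ∎

**Remark 1.** In the second bound, the channel variance does not multiply $\mu$. Isotropic noise has no second-order normal drift because $\mathcal M_R$ has zero mean curvature, a fact proved by Kozhasov [16].

A large $\mu$ increases the cost $\mathcal L$, but it also creates an unstable direction. The next lemma shows that the resulting gradient outweighs the cost. Its proof adapts the two-trajectory argument of Jin et al. [17].

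**Lemma 3 (Curvature Produces Gradient).** *There are absolute constants $C_0,C_1$ with the following property. For $a\ge1$, let $\ell=C_0\log(a\nu/\sigma^2)$ and*
$$\mathcal S_a=\{X\in\mathcal M_R:\ \mu\ge C_1\ell RL,\ \ \lambda s\ge C_1a\ell^4\eta\nu\}.$$
*If $X_0\in\mathcal S_a$, there is a stopping time $1\le\theta\le1/(\eta L)$ such that*
$$a\eta\nu\,\mathbb E\sum_{t<\theta}\mu_t\le\mathbb E\sum_{t<\theta}\|g_t\|^2.\tag{11}$$

*Proof.* See Appendix C. ∎

This leaves the region where $\lambda s$ is of order $\eta$ or smaller. Strong noise keeps the iterates away from lower ranks, by a discrete analogue of the log-determinant calculation for Wishart processes [18].

**Lemma 4 (Noise as a Barrier).** *Let $M\ge4R$, $B^2\le\nu/100$ and $\Phi(X)=\sum_{i\le R}\log(s_i(X)^2+w^2)$. Then*
$$\mathbb E\Phi(X_1)-\Phi(X_0)\ge\kappa/64-64\|g\|^2/\nu.\tag{12}$$

*Proof.* See Appendix D. ∎

Weak noise need not keep the iterates out of this region. Instead, a visit with a significant gradient leads to a net decrease of the loss.

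**Lemma 5 (Descent Near Lower Ranks).** *Let $B=L=1$ and $a_0\ge1$. There is $C_*=C_*(a_0,M,\sigma)$ with the following property. If $\lambda s\le a_0\eta$ and $\lambda^2\ge C_*\eta$, then some integer $1\le n\le C_*/\lambda^2$ satisfies*
$$\mathbb EF(X_n)\le F(X_0)-\eta,\qquad \max_{t\le n}\mathbb E\lambda_t^2\le4\lambda^2.$$

*Proof.* See Appendix E. ∎

Combining these lemmas gives the main results.

**Theorem 1 (Convergence at Every Noise Level).** *For every $\sigma>0$ there is a constant $C$, depending only on $M$ and $\sigma/B$, such that for all $X_0\in\mathcal M_R$, $\eta\le1/L$ and $T\ge1/(\eta L)$,*
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E(X_t)\le C\Big(\frac{\Delta}{\eta T}+\eta LB^2\Big).\tag{13}$$

**Theorem 2 (Nearly Dimension-Free Convergence).** *There is an absolute constant $C$ with the following property. If $M\ge4R$ and $\sigma^2M\ge CB^2\log^4M$, then for all $X_0\in\mathcal M_R$, $\eta\le1/L$ and $T\ge\max\{2,1/(\eta L)\}$,*
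$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E(X_t)\le C\Big(\frac{\Delta}{\eta T}+\eta LR\nu+\frac{R\nu\log T}{T}\Big).\tag{14}$$

*Proof.* See Appendix F for both theorems. ∎

**Corollary 1 (Number of Rounds).** *Let $0<\epsilon\le B$ and $0<p<1$. With a suitable constant step size, a uniformly chosen iterate among the first $T$ is $(\epsilon,\beta)$-stationary with probability at least $1-p$ in each of the following cases.*

*(a) For any $\sigma>0$, with constants depending on $M$ and $\sigma/B$,*
$$T=O\Big(\frac{L\Delta B^2}{p^2\epsilon^4}+\frac{B^2}{p\epsilon^2}\Big),\qquad \beta=O(L/p).$$

*(b) For $M\ge4R$ and $\sigma$ at the threshold of Theorem 2, with absolute constants,*
$$T=O\Big(\frac{L\Delta B^2R\log^4M}{p^2\epsilon^4}\Big)+\widetilde O\Big(\frac{B^2R}{p\epsilon^2}\Big),\qquad \beta=O\Big(\frac{LR\log^4M}{p}\Big).$$
*Here $\widetilde O$ hides logarithmic factors.*

*Proof.* Take $\eta=cp\epsilon^2/(LB^2)$ in (a) and $\eta=cp\epsilon^2/(LR\nu)$ in (b). The right side of (13) or (14) is then at most $p\epsilon^2$. Apply Markov's inequality. ∎

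**Corollary 2 (Apocalypses Have Probability Zero).** *Let $\sigma>0$. Run Algorithm 1 in consecutive stages $j=0,1,\dots$, where stage $j$ has $4^j$ steps of size $\eta_j=2^{-j}/L$. Almost surely, if the iterates are bounded, they have a B-stationary accumulation point. In particular, the probability of converging to a point that is not B-stationary is zero.*

*Proof.* Let $V_j$ be the average of $\mathcal E/\eta_j$ over stage $j$. Fix an integer $k$. By (13), the conditional mean of $V_j$ is bounded uniformly in $j$ whenever the stage starts with $F\le k$. Fatou's lemma gives $\liminf_jV_j<\infty$ almost surely on $\{\sup_tF(X_t)\le k\}$.

Hence almost every bounded trajectory has a subsequence along which $\mathcal E\le V\eta_j$, for some finite $V$. These iterates are $(\sqrt{V\eta_j},V/B^2)$-stationary, and Proposition 1 applies. ∎

**Remark 2 (Scope).** The order $\epsilon^{-4}$ is that of Euclidean SGD [19], for which it is tight [20]. The constant in Theorem 1 comes from a change of measure, and we do not claim that it is polynomial in $M$ or $B/\sigma$. If the channel is cleaner than Theorem 2 requires, the devices can lower their power or the server can add noise. Since the bounds use $B$ rather than the mini-batch variance, they give no linear speedup in $K$.

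## VI. Conclusion

Plain Riemannian SGD on the fixed-rank manifold reaches approximate B-stationarity at the Euclidean rate whenever its tangent gradients carry Gaussian noise. OTA aggregation supplies this noise, so exactly low-rank training over the air needs no rank reduction, penalty or singular-value assumption. It remains open whether the constant in Theorem 1 can be made polynomial at arbitrarily low noise levels.

## Appendix A: Proof of Lemma 1

(a) In the singular bases of $X$,
$$X+\xi=\begin{pmatrix}\Sigma+\xi_{11}&\xi_{12}\\ \xi_{21}&0\end{pmatrix}.$$
This gives the rank bound, and Weyl's inequality gives the bound $\omega$.

Put $i=R+1-j$. If $s_i(X)<2\omega$, the second bound follows from the first. Otherwise delete rows and columns $i+1,\dots,R$. By the Schur complement, the remaining matrix is within spectral distance $\omega^2/(s_i(X)-\omega)\le3\omega^2/(s_i(X)+\omega)$ of a matrix of rank $i$. Restoring the deleted rows and columns raises that rank to at most $i+2(j-1)=R+j-1$.

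(c) On the stated ball,
$$\widehat{\mathcal N(Y)}=\frac1{2\pi\mathrm i}\oint_{|z|=s/2}z\,(z-\widehat Y)^{-1}\,dz,\tag{15}$$
and the resolvent has spectral norm at most $4/s$. Differentiating under the integral gives the bounds.

Write $\mathcal R_0=(z-\widehat X)^{-1}=Q/z+\mathcal R_1(z)$, where $Q$ projects on $\ker\widehat X$. The function $\mathcal R_1$ is holomorphic in the disk, and $\mathcal R_1(0)=-\widehat X^\dagger$. The first-order term of (15) at $X$ in direction $E$ is $Q\widehat EQ$. Thus $\mathrm D\mathcal N(X)=P_X^\perp$, and the same argument applies at any point of rank $R$.

(b) Suppose $\omega\le s/4$. Since $Q\widehat\xi Q=0$, the first-order term of (15) vanishes. The second-order term is $-Q\widehat\xi\widehat X^\dagger\widehat\xi Q$, the dilation of $-P_X^\perp(\xi X^\dagger\xi)$. The remainder of the resolvent is
$$(\mathcal R_0\widehat\xi\mathcal R_0)\,\widehat\xi\,\mathcal R_0\,\widehat\xi\,(z-\widehat X-\widehat\xi)^{-1}.$$
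Every nonzero term of $\mathcal R_0\widehat\xi\mathcal R_0$ contains $\mathcal R_1$, and $\|\mathcal R_1\|\le C\|X^\dagger\|$ on the contour. So the remainder contributes at most $C\omega^3\|X^\dagger\|/s\le C\omega^3\|X^\dagger\|^2$.

If $\omega>s/4$, part (a) bounds the left side of (b) by $4\omega^2\|X^\dagger\|$, and $1\le4\omega\|X^\dagger\|$. ∎

## Appendix B: Proof of Lemma 2

Write $\xi=\xi_0$ and $\mathcal N=\mathcal N(X_0+\xi)$. Then $X_1-X_0=\xi-\mathcal N$ and $\|\mathcal N\|\le\|\xi\|$. Moreover $\mathbb E\xi=-\eta g$ and $\mathbb E\|\xi\|^2\le2Rw^2$. Smoothness gives (9) with $\mathcal L=|\mathbb E\langle G,\mathcal N\rangle|$.

Lemma 1(a) gives $\|\mathcal N\|_*\le3R\|\xi\|_2^2/s$, which proves the first bound in (10).

If $s\le w$, then $\kappa\ge1/2$. Lemma 1(a) gives $\|\mathcal N\|\le3(\|\xi\|_2+w)^2\sqrt\kappa/w$. Hence $\mathcal L\le CBw\kappa$.

If $s>w$, then $w^2\|X_0^\dagger\|^2\le2\kappa$, so the remainder in Lemma 1(b) contributes at most $CBw\kappa$. The main term is $\xi_{21}\Sigma^{-1}\xi_{12}$. The Gaussian parts of $\xi_{21}$ and $\xi_{12}$ are independent and centered. Therefore its mean given $\zeta_0$ is $\eta^2(\nabla f)_{21}\Sigma^{-1}(\nabla f)_{12}$, which has nuclear norm at most $\eta^2B^2/s$. Pairing with $G$ completes the proof. ∎

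## Appendix C: Proof of Lemma 3

We choose a large absolute constant $K_0$, then $C_0$, then $C_1$. Put $\delta=C_1^{-1/2}$ and $\varepsilon=2K_0\delta$, so that $\varepsilon$ is as small as needed.

If $\|g\|\ge\delta\lambda/\ell$, then $\|g\|^2\ge\delta^2\mu\lambda s/\ell^2\ge a\eta\nu\mu$, and $\theta=1$ works. Assume the contrary. Put $G^\perp=G-g$ and $\bar\mu=\|G^\perp\|_2/s\in[\mu/2,\mu]$.

Since $\lambda^2\le\nu$, we have $\eta\mu\le\eta\nu/(\lambda s)\le\delta^2$. Define
$$n=\lceil\ell/(\eta\mu)\rceil,\qquad \varrho=K_0w\sqrt{a\ell n}.$$
The definition of $\mathcal S_a$ gives
$$\ell\le n\eta\mu\le2\ell,\qquad n\le\frac1{\eta L},\qquad \max\Big\{\frac\varrho s,\ \frac{RL}\mu,\ \frac{w^2}{s^2\eta\mu}\Big\}\le\frac\varepsilon\ell.\tag{16}$$

Let $\mathcal B=\{X\in\mathcal M_R:\|X-X_0\|_2\le2\varrho\}$. On $\mathcal B$ we have $\|X-X_0\|\le2\sqrt{2R}\,\varrho$. Consequently,
$$s_R(X)\ge s/2,\qquad \|\nabla F(X)-G^\perp\|\le C\varepsilon\lambda/\ell,\qquad \mu(X)\le4\mu.$$
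Let $\theta$ be the minimum of $n$ and the first exit time from $\mathcal B$.

**Step 1 (An exit requires a large gradient).** We have
$$X_\theta-X_0+\eta\sum_{t<\theta}g_t=-\eta\sum_{t<\theta}P_{X_t}(\nabla f(X_t;\zeta_t)-G_t)-\eta\sigma\sum_{t<\theta}P_{X_t}Z_t-\sum_{t<\theta}\mathcal N(X_t+\xi_t).$$
Each of the three terms on the right has expected spectral norm at most $Cw\sqrt n$:

- For the first, use orthogonality of martingale increments.
- For the second, condition on all $\zeta_t$ and $P_{X_t}Z_t$. These determine the trajectory, and the conditional mean of $Z_t$ is $P_{X_t}Z_t$. Jensen's inequality and optional stopping give $\mathbb E\|\sum_{t<\theta}P_{X_t}Z_t\|_2\le\mathbb E\|\sum_{t<n}Z_t\|_2\le2\sqrt{Mn}$.
- For the third, Lemma 1(a) gives $Cnw^2/s\le Cw\sqrt n$.

For large $K_0$, the right side has spectral norm at most $\varrho$ with probability at least $0.9$. Step 2 shows that an exit occurs by time $n$ with probability at least $0.3$. Hence $\eta\sum_{t<\theta}\|g_t\|\ge\varrho$ with probability at least $0.2$. By Cauchy–Schwarz,
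$$\mathbb E\sum_{t<\theta}\|g_t\|^2\ge\frac{0.2\varrho^2}{\eta^2n}=0.2K_0^2a\ell\nu.$$
Since $a\eta\nu\sum_{t<\theta}\mu_t\le8a\ell\nu$, this proves (11).

**Step 2 (An exit is likely).** Differentiating (4) gives
$$HE:=\mathrm D^2\mathcal N(X_0)[E,G^\perp]=-G^\perp E^T(X_0^\dagger)^T-(X_0^\dagger)^TE^TG^\perp$$
for tangent $E$. Both sides vanish for normal $E$, so the formula holds for all $E$. The two terms are orthogonal and depend on orthogonal blocks of $E$, so $\|HE\|\le\bar\mu\|E\|$.

Let $(\mathbf p,\mathbf q)$ be a top singular pair of $-G^\perp$. The unit tangent vector $e=(\mathbf p\mathbf v_R^T+\mathbf u_R\mathbf q^T)/\sqrt2$ satisfies $He=\bar\mu e$.

Run a second trajectory $X_t'$ from $X_0$, with the same $\zeta_t$ and with $Z_t'=Z_t-e/(10\sqrt n)$. By Pinsker's inequality, the laws of the two trajectories up to time $n$ differ by at most $0.05$ in total variation.

Put $D_t=X_t'-X_t$ and $\iota=\eta\sigma/(10\sqrt n)$. Let $\mathbf 1_t$ indicate that both trajectories lie in $\mathcal B$ through time $t$ and that $\|W_j\|_2\le\varrho$ for all $j<t$. We claim that
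$$D_{t+1}=(I+\eta H)D_t+\iota e+\Xi_t+\rho_t,\tag{17}$$
where $\Xi_t=(P_{X_t'}-P_{X_t})(W_t+\eta G_t)$ is a martingale difference and
$$\|\mathbf 1_t\Xi_t\|_{L^2}\le\frac{Cw}s\|\mathbf 1_tD_t\|_{L^2},\qquad \|\mathbf 1_{t+1}\rho_t\|_{L^2}\le\frac{C\varepsilon}\ell\big(\eta\mu\|\mathbf 1_tD_t\|_{L^2}+\iota\big).$$

The bound on $\Xi_t$ follows from Lemma 1(c). For $\rho_t$, write
$$\xi_t'-\xi_t=P_{X_t'}(W_t'-W_t)+\eta(P_{X_t'}^\perp-P_{X_t}^\perp)G_t+\Xi_t.$$
By Lemma 1(c) and (16), the first term is $\iota e+O(\iota\varrho/s+\eta L\|D_t\|)$. The second is $\eta HD_t+O(\varepsilon\eta\mu\|D_t\|/\ell)$.

It remains to compare the truncation errors. Let $\omega=\max\{\|\xi_t\|_2,\|\xi_t'\|_2\}$, so that $\omega\le2\|W_t\|_2+6w$. On $\{\mathbf 1_{t+1}=1\}$, the formula
$$\mathcal N(X+\xi)=\int_0^1(1-x)\,\mathrm D^2\mathcal N(X+x\xi)[\xi,\xi]\,dx$$
applies to both trajectories. By Lemma 1(c), their truncation errors differ by at most
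$$\frac{C\omega}s\|\xi_t'-\xi_t\|+\frac{C\omega^2}{s^2}\|D_t\|\le\frac{C\varrho}s(\iota+\eta L\|D_t\|)+\frac{C(\|W_t\|_2+w)^2}{s^2}\|D_t\|.$$
The moment bounds and (16) now prove the claim.

Put $\gamma=1+\eta\bar\mu$, $\bar y_t=\iota\gamma^t/(\eta\bar\mu)$ and $y_t=\bar y_t-\bar y_0$. Without the last two terms, (17) has the solution $y_te$. We show by induction that
$$\|\mathbf 1_t(D_t-y_te)\|_{L^2}\le\bar y_t/10\qquad(t\le n).$$
The hypothesis at earlier times gives $\|\mathbf 1_jD_j\|_{L^2}\le2\bar y_j$. On $\{\mathbf 1_t=1\}$,
$$D_t-y_te=\sum_{j<t}(I+\eta H)^{t-1-j}(\mathbf 1_j\Xi_j+\mathbf 1_{j+1}\rho_j).$$
By martingale orthogonality, this sum has $L^2$ norm at most $C(w\sqrt n/s+\varepsilon n\eta\mu/\ell)\bar y_t\le C\varepsilon\bar y_t$. This closes the induction.

For large $C_0$ we have $\gamma^n\ge e^{\ell/4}\ge10$ and
$$\frac{\bar y_n}\varrho\ge\frac{e^{\ell/4}}{20K_0\ell^{3/2}\sqrt{a\nu/\sigma^2}}\ge100.$$
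On $\{\mathbf 1_n=1\}$, we have $|\langle D_n,e\rangle|\le\|D_n\|_2\|e\|_*\le6\varrho$, so $\|D_n-y_ne\|\ge0.8\bar y_n$. Hence $\mathbb P(\mathbf 1_n=1)\le1/64$.

Finally, $\mathbb P(\max_{t<n}\|W_t\|_2>\varrho)\le Cnw^2/\varrho^2\le0.1$. If the exit probability were below $0.3$, we would get $\mathbb P(\mathbf 1_n=1)\ge1-0.3-0.35-0.1=0.25$, a contradiction. ∎

## Appendix D: Proof of Lemma 4

For $\Omega\in\mathbb R^{M\times R}$, let $S=\Omega^T\Omega+w^2I$ and $\Psi(\Omega)=\log\det S$. With $J=S^{-1/2}\Omega^TES^{-1/2}$,
$$\nabla\Psi=2\Omega S^{-1},\qquad \mathrm D^2\Psi[E,E]=2\|ES^{-1/2}\|^2-\|J+J^T\|^2.$$
Since $\|\Omega S^{-1/2}\|_2\le1$, we have $\mathrm D^2\Psi[E,E]\ge-2\|ES^{-1/2}\|^2$. Averaging over a standard Gaussian $E$ shows that the Laplacian of $\Psi$ is at least $(2M-4R)\operatorname{tr}S^{-1}\ge M\operatorname{tr}S^{-1}$.

Put $\Omega_0=U\Sigma$ and $\Omega_1=\Omega_0-\eta\nabla f(X_0;\zeta_0)V$. Right multiplication by $V$ does not increase singular values, so
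$$\Phi(X_1)\ge\Psi\big((X_0+\xi_0)V\big)=\Psi(\Omega_1-\eta\sigma Z_0V).$$

The matrix $Z_0V$ is standard Gaussian. The heat equation and Jensen's inequality for the convex function $\operatorname{tr}S^{-1}$ give
$$\mathbb E_Z\Psi(\Omega_1-\eta\sigma Z_0V)-\Psi(\Omega_1)\ge\tfrac12\eta^2\sigma^2M\operatorname{tr}(\Omega_1^T\Omega_1+2w^2I)^{-1}\ge\kappa/16.$$
The last step uses $\|\Omega_1-\Omega_0\|\le w$ and $\sigma^2M\ge\nu/2$.

On the segment from $\Omega_0$ to $\Omega_1$ we have $S\succeq(s^2+w^2)I/3$. Taylor's formula and $\|GV\|\le\|g\|$ give
$$\mathbb E\Psi(\Omega_1)-\Psi(\Omega_0)\ge-2\|g\|\sqrt{\kappa/\nu}-3B^2\kappa/\nu.$$
Add the two estimates. Then use $3B^2/\nu\le1/32$ and $2\|g\|\sqrt{\kappa/\nu}\le\kappa/64+64\|g\|^2/\nu$. ∎

## Appendix E: Proof of Lemma 5

In this appendix $B=L=1$, and $C,c$ may depend on $M$ and $\sigma$.

### A. Spectral Functions That Ignore the Truncation

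We observe the iterates through functions that discard small singular values. These play the role of the projections on active manifolds in [21], [22], but need no spectral gap.

Fix a smooth, odd, nondecreasing function $\chi$ with $\chi=0$ on $[-1,1]$ and $\chi=1$ on $[2,\infty)$. Put $\phi(x)=|x|\chi(x)$. For $\psi\in\{\chi,\phi\}$ and $\tau>0$, define
$$\psi_\tau(X)=\sum_i\psi(s_i(X)/\tau)\,\mathbf u_i\mathbf v_i^T.$$
Its dilation is $\psi(\widehat X/\tau)$. By the Daleckii–Krein formulas [23], its derivative acts in an eigenbasis of $\widehat X$ as entrywise multiplication by first divided differences. Its second derivative is expressed by second divided differences. Thus $\mathrm D\psi_\tau$ is self-adjoint, and everywhere
$$0\preceq\mathrm D\psi_\tau\preceq(C/\tau)I,\qquad \|\mathrm D^2\psi_\tau\|\le C/\tau^2.$$

A small normal perturbation of $X\in\mathcal M_R$ leaves $\psi_\tau(X)$ unchanged, so $\mathrm D\psi_\tau(X)P_X=\mathrm D\psi_\tau(X)$. The truncation in (6) removes singular values of size at most $\|W_t\|$, and $|\psi(x)|\le x^2$. Hence, for steps of any length,
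$$\psi_\tau(X_{t+1})-\psi_\tau(X_t)=\mathrm D\psi_\tau(X_t)[W_t]+O(\|W_t\|^2/\tau^2).\tag{18}$$

The function $\Gamma_\tau(X)=\tau\sum_i\int_0^{s_i(X)/\tau}\chi$ has gradient $\chi_\tau$ and differs from $\|X\|_*$ by at most $C\tau$. The same argument gives
$$\Gamma_\tau(X_{t+1})-\Gamma_\tau(X_t)=\langle\chi_\tau(X_t),W_t\rangle+O(\|W_t\|^2/\tau).\tag{19}$$

For a horizon $n$, take $\tau=\eta\sqrt n$ and $J_t=\tau\,\mathrm D\phi_\tau(X_t)$, so that $0\preceq J_t\preceq CI$. Sum (18), and use $\|\tau\phi_\tau(X)-X\|\le C\tau$ and Doob's inequality. This yields
$$X_k-X_0=-\eta\sum_{t<k}J_tG_t+\rho_k,\qquad \Big\|\max_{k\le n}\|\rho_k\|\Big\|_{L^2}\le C\eta\sqrt n.\tag{20}$$
If $n\eta\le1$, Grönwall's inequality then gives, from any starting point,
$$\Big\|\max_{k\le n}\|X_k-X_0\|\Big\|_{L^2}\le C(\eta\sqrt n+\eta n\lambda_0).\tag{21}$$

### B. Rescaling

Put $m=\lceil\lambda^{-2}\rceil$, $r=\eta\lambda m$ and $\hat\eta=\eta/r$. Since $\lambda\le1$,
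$$\tfrac12m^{-1/2}\le\hat\eta\le m^{-1/2},\qquad \lambda r\ge\eta,\qquad s\le a_0r.$$
Write $Y(u)=X_{um}/r$ for $u\in m^{-1}\mathbb N$, and $d(u)=Y(u)-Y(0)$. An integral over $u$ means $m^{-1}$ times the corresponding sum.

Let $A=-G/\lambda$, so that $\|A\|_2=1$. The conditional mean of $W_t/r$ is $A_t/m$, where $A_t=-G_t/\lambda$. We have
$$\|A_t-A\|\le\varepsilon\|d(t/m)\|,\qquad \varepsilon=\eta m\le2/C_*.$$

All horizons below, all values of $\tau$, and the distances from $Y(0)$ of all restarting points are bounded by constants fixed before $C_*$. By (21), replacing $A_t$ with $A$ causes $L^2$ errors that tend to zero uniformly as $C_*\to\infty$. We choose $C_*$ last and absorb these errors in the displayed error terms. In particular, over a time $u\ge1$ the maximal displacement has $L^2$ norm at most $Cu$.

### C. Escape from the Neighborhood of Lower Ranks

**Step 1 (Motion implies descent).** By (20), $d(u)=\int_0^uJA+O_{L^2}(\sqrt u)$. Since $\|JA\|^2\le C\langle A,JA\rangle$, Cauchy–Schwarz gives, for $u\ge1$,
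$$\mathbb E\langle A,d(u)\rangle\ge c\,\mathbb E\|d(u)\|^2/u-C\sqrt u.$$
Smoothness gives
$$F(X_{um})-F(X_0)\le-\lambda r\big(\langle A,d(u)\rangle-\varepsilon\|d(u)\|^2/2\big).$$
It therefore suffices to find a bounded integer $u\ge1$ with
$$\mathbb E\|d(u)\|\ge C_2u^{3/4},\tag{22}$$
where $C_2$ is large enough to force $\mathbb E\langle A,d(u)\rangle\ge2$. For large $C_*$, the choice $n=um$ then gives the required decrease. It also gives $n\le C_*/\lambda^2$ and $\mathbb E\lambda_t^2\le4\lambda^2$, because $\lambda_t\le\lambda(1+\varepsilon\|d(t/m)\|)$.

**Step 2 (Alignment persists).** In this step only, restart the process at a point $Y$ at bounded distance from $Y(0)$, and reset the clock. Define
$$\alpha_\tau(Y)=\langle A,\chi_\tau(Y)\rangle,\qquad \Lambda(u)=\frac{\mathbb E\|Y(u)\|_*-\|Y\|_*}{u}.$$
Since $\mathrm D\chi_\tau\succeq0$, equations (18) and (19) give, for $u'\le u''\le2u$,
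$$\mathbb E\alpha_\tau(Y(u''))\ge\mathbb E\alpha_\tau(Y(u'))-\frac{Cu}{\tau^2},\qquad u'\Lambda(u')=\int_0^{u'}\mathbb E\alpha_\tau+O\Big(\tau+\frac u\tau\Big).$$

When $\tau$ is comparable to $u^{2/3}$, these imply
$$\Lambda(u)\ge\alpha_\tau(Y)-Cu^{-1/3},\qquad \Lambda(u')\ge\Lambda(u)-Cu^{-1/3}\quad(u\le u'\le2u).$$
The second inequality does not involve $\tau$, so it can be used at successive dyadic times. Its errors are summable. Starting from $u=\lceil\tau^{3/2}\rceil$, we obtain, for $\tau\ge1$,
$$\Lambda(u)\ge\alpha_\tau(Y)-C\tau^{-1/2}\qquad(u\ge2\tau^{3/2}).\tag{23}$$
The constant $C$ does not depend on the horizon.

**Step 3 (The gradient meets the large singular directions).** Let $\Pi_l,\Pi_r$ project on the left and right singular vectors of $Y(0)$ whose singular values exceed $\tau_1$. The constant $\tau_1\ge a_0$ is chosen below. Put $c_2=1/(20M)$.

Suppose $\|\Pi_lA\|\ge c_2$. The case $\|A\Pi_r\|\ge c_2$ is symmetric. Write $E=\Pi_lA=Y(0)\Omega$ with $\|\Omega\|\le C/\tau_1$.

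At any point $Y$, the operator $J$ for the horizon $u$ satisfies
$$\|(J-I)[Y\Omega]\|\le C\sqrt u\,\|\Omega\|.$$
To see this, let $x_i$ be the eigenvalues of $\widehat Y$. In its eigenbasis, the entries of $\widehat{Y\Omega}$ are at most $(|x_i|+|x_j|)\|\Omega\|$ in modulus. The operator $J-I$ multiplies them by divided differences of a $C$-Lipschitz function supported in $[-2\sqrt u,2\sqrt u]$. These are at most $C\sqrt u/(|x_i|+|x_j|)$.

It follows that $\|JE-E\|\le C(\sqrt u+\|Y-Y(0)\|)/\tau_1$. Since $J$ is self-adjoint and $\langle E,A\rangle=\|E\|^2$,
$$\mathbb E\langle E,d(u)\rangle\ge c_2^2u-C\sqrt u-Cu^2/\tau_1.$$
Choosing $u$ large, and then $\tau_1$ large, proves (22) in this case.

Fix this $\tau_1$. From now on assume $\|\Pi_lA\|<c_2$ and $\|A\Pi_r\|<c_2$. We show that the noise creates an aligned direction with probability bounded below.

**Step 4 (Lifting the smallest singular value).** Let $\mathbf u_i,\mathbf v_i$ be the singular vectors of $X_t$, and let $\mathbf n$ be a unit vector orthogonal to its column space. Put $\widetilde X=X_t+\xi_t$, $x=\mathbf u_R^T\widetilde X\mathbf v_R$ and $y=\mathbf n^T\widetilde X\mathbf v_R$. Ky Fan's variational principle gives
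$$\|X_{t+1}\|_*\ge\sum_{i<R}\mathbf u_i^T\widetilde X\mathbf v_i+\sqrt{x^2+y^2}.$$
With conditional probability at least $c$, both $|x|\le s_t+C\eta$ and $|y|\ge\eta$ hold. Since $\sqrt{x^2+y^2}\ge x$ always,
$$\mathbb E\big[\|X_{t+1}\|_*\mid X_t\big]\ge\|X_t\|_*-C\eta\lambda_t+\frac{c\eta^2}{s_t+\eta}.$$

Summing and using (21) gives $\mathbb E\sum_{t<m}\eta^2/(s_t+\eta)\le Cr$. Also $m\eta^2\ge r^2/4$. By Markov's inequality and (21), with probability at least $1/2$ some $t<m$ satisfies
$$s_t+\eta\ge2c_3r,\qquad \|X_t-X_0\|\le Cr,$$
for a constant $0<c_3\le1$. Stop at the first such time.

We will choose a large constant $K_1$, and then a large integer $K_2$. Put
$$b=\max\{c_3,K_2^2\hat\eta\}\in[c_3,K_2^2],\qquad \tau=K_1b.$$
If $s_t<br$, then necessarily $br=K_2^2\eta$. In that case, with probability at least $c(K_2)>0$, the next step $\xi_t$ is within $br/2$ of $2br\sum_{i\le R}\mathbf u_i\mathbf v_i^T$. This gives $s_{t+1}\ge br$.

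In either case, with probability bounded below, the process reaches by rescaled time $1$ a point $Y'$ with
$$s_R(Y')\ge b,\qquad \|Y'-Y(0)\|\le Cb.$$
Here $C$ does not depend on $K_1$ or $K_2$.

**Step 5 (A path to an aligned point).** Split $Y'=Y_++Y_-$, where $Y_+$ contains the singular values exceeding $\tau$. Let $\Pi_l',\Pi_r'$ be the singular projections of $Y_+$.

For large $K_1$, we have $s_R(Y')\le a_0+Cb\le\tau$, so $Y_-\ne0$. Since $\Pi_l'=Y'Y_+^\dagger$,
$$\|(I-\Pi_l)\Pi_l'\|_2\le(\tau_1+Cb)/\tau,$$
and likewise on the right. Hence $\|\Pi_l'A\|$ and $\|A\Pi_r'\|$ are at most $2c_2$ for large $K_1$. A top singular pair $(\mathbf p,\mathbf q)$ of $(I-\Pi_l')A(I-\Pi_r')$ therefore satisfies $\mathbf p^TA\mathbf q\ge1-4c_2$.

Let $(\mathbf u,\mathbf v)$ be a top singular pair of $Y_-$. For $x\in[0,1]$, choose constant-speed plane rotations $O_l(x),O_r(x)$ through angles at most $\pi$. They start at the identity, fix the ranges of $\Pi_l',\Pi_r'$ pointwise, and finally take $\mathbf u,\mathbf v$ to $\mathbf p,\mathbf q$. Such rotations exist because the complementary spaces have dimension at least $N-R+1\ge2$. Define
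$$\gamma(x)=Y_++O_l(x)\big(Y_-+2x\tau\,\mathbf u\mathbf v^T\big)O_r(x)^T.$$

This path starts at $Y'$ and lies in $\mathcal M_R$. It satisfies $s_R(\gamma)\ge b$ and $\|\gamma'\|,\|\gamma''\|\le CK_1b$. At its end,
$$\alpha_\tau(\gamma(1))=\mathbf p^TA\mathbf q+\langle A,\chi_\tau(Y_+)\rangle\ge1-4c_2-2\sqrt R\,c_2\ge3/4.$$
The function $\alpha_\tau$ is $C/\tau$-Lipschitz. Fix $K_1$ so large that $\alpha_\tau\ge1/2$ within distance $b$ of $\gamma(1)$, and that the error in (23) is at most $1/4$. Since $b\ge c_3$, none of these requirements involves $K_2$.

**Step 6 (Following the path).** Let $k=\lfloor b^2/(K_2^3\hat\eta^2)\rfloor$. Then
$$k\ge K_2,\qquad \hat\eta\sqrt k\le b/K_2,\qquad k/m\le4b/K_2.$$
Start from $Y'$, and write $Y_j$ for the next $k$ rescaled iterates. Shift the Gaussian inputs so that $\delta_j=\gamma((j+1)/k)-\gamma(j/k)$ is added to $W_j/r$. The total squared length of this shift is
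$$\sum_{j<k}\frac{\|\delta_j\|^2}{\hat\eta^2\sigma^2}\le CK_1^2K_2^3.$$

In the shifted process put $D_j=Y_j-\gamma(j/k)$, and stop when $\|D_j\|>b/8$. Before that time,
$$D_{j+1}-D_j=P_{Y_j}W_j/r-P_{Y_j}^\perp\delta_j-\mathcal N_j,$$
where $W_j$ uses the unshifted noise and $\mathcal N_j$ is the truncation error.

The partial sums of the first term have expected maximum at most $C(k/m+\hat\eta\sqrt k)\le Cb/K_2$. Since $\gamma'$ is tangent, Lemma 1 bounds the other two terms by
$$\|P_{Y_j}^\perp\delta_j\|\le CK_1\Big(\frac{\|D_j\|}k+\frac b{k^2}\Big),\qquad \mathbb E\big[\|\mathcal N_j\|\mid Y_j\big]\le\frac Cb\Big(\hat\eta^2+\frac{K_1^2b^2}{k^2}\Big).$$
Grönwall's inequality gives $\mathbb E\max_j\|D_j\|\le C(K_1)\,b/K_2$ for the stopped process. Fix $K_2$ so that this is at most $b/16$. The shifted process then ends within $b/8$ of $\gamma(1)$ with probability at least $1/2$.

By Cauchy–Schwarz applied to the Gaussian likelihood ratio, the original process does so with probability at least $\frac14\exp(-CK_1^2K_2^3)$.

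**Step 7 (Conclusion).** Steps 4–6 give constants $p_1>0$ and $K_3$, depending only on $a_0,M,\sigma$, with the following property. With probability at least $p_1$, at a stopping time at most $K_3$, the process is within distance $K_3$ of $Y(0)$ and has $\alpha_\tau\ge1/2$.

By the strong Markov property and (23), its expected nuclear norm then grows at average rate at least $1/4$. Thus, for large $u$,
$$\mathbb E\|d(u)\|\ge p_1\big(c(u-K_3)-K_3\big).$$
The constants $p_1$ and $K_3$ do not depend on $u$, so a sufficiently large fixed $u$ satisfies (22). Finally, choose $C_*$. ∎

## Appendix F: Proofs of Theorems 1 and 2

Both proofs divide time into consecutive epochs. The rule for ending an epoch depends on its starting point, and each epoch has length between $1$ and $1/(\eta L)$. Let $T'$ be the first epoch endpoint that is at least $T$. It is a stopping time with $T\le T'\le2T$.

### A. Proof of Theorem 1

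Replace $X,f,\eta,\sigma$ by $LX/B$, $Lf/B^2$, $\eta L$, $\sigma/B$. We may then assume $B=L=1$. Constants may depend on $M$ and $\sigma$.

Lemma 2 bounds the expected increase of $F$ in step $t$ by
$$-\eta\|g_t\|^2+C\eta^2+C_3\eta^2\mu_t.$$
Take $a=2(C_3+1)$ in Lemma 3 and $a_0=C_1a\ell^4\nu$ in Lemma 5. We claim that every starting point admits an epoch, of length $\theta$, such that
$$\mathbb EF(X_\theta)-F(X_0)\le\eta\,\mathbb E\sum_{t<\theta}\big(C\eta-c\,\mathcal E(X_t)\big).\tag{24}$$

Use the first case below that applies. The cases cover $\mathcal M_R$, and we use $\mathcal E\le(M+1)\lambda^2$ in the last two.

1. If $\mu<C_1\ell R$, take one step. Then $\mathcal E\le\|g\|^2+C\eta$, and (24) follows.
2. If $X_0\in\mathcal S_a$, use Lemma 3. Since $\nu\ge1$, it gives $(C_3+1)\eta\,\mathbb E\sum\mu_t\le\frac12\mathbb E\sum\|g_t\|^2$. The expected increase is therefore at most $\eta\,\mathbb E\sum(C\eta-\frac12\|g_t\|^2-\eta\mu_t)$.
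3. If $\lambda s\le a_0\eta$ and $\lambda^2\ge C_*\eta$, use Lemma 5. The length is at most $C_*/\lambda^2\le1/\eta$. The expected decrease is at least $\eta$, while $\mathbb E\sum\mathcal E(X_t)\le4(M+1)C_*$.
4. If $\lambda^2<C_*\eta$, take $\lfloor1/\eta\rfloor$ steps. By (21), the maximal displacement has $L^2$ norm at most $C\sqrt\eta$. Hence the expected increase of $F$ is at most $C\eta$, and $\mathbb E\,\mathcal E(X_t)\le C\eta$ throughout.

Summing (24) over the epochs gives
$$c\eta\,\mathbb E\sum_{t<T'}\mathcal E(X_t)\le\Delta+2CT\eta^2.$$
Undoing the scaling proves (13). ∎

### B. Proof of Theorem 2

Take $a=1$. Since $\nu\le2\sigma^2M$, we have $\ell\le C\log M$. Put $\delta=B^2/\nu$. A large constant in the hypothesis makes $\delta\ell^4$ as small as we wish.

From points of $\mathcal S_1$, use the epoch of Lemma 3. From all other points, use one step. Write $[x]=\mathbb E\sum_{t<T'}x_t$.

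Outside $\mathcal S_1$, either $\mu<C_1\ell RL$ or $\mu<C_1\ell^4\eta\nu/s^2$. When also $s>w$, this gives
$$\eta\nu\mu\le C\ell\eta LR\nu+C\ell^4\nu\kappa.$$
Combining this with (11), we obtain
$$[\eta B^2\mu\mathbf 1_{s>w}]\le\delta[\|g\|^2]+C\delta\ell^4[\nu\kappa]+CT\eta LR\nu.\tag{25}$$

Summing Lemma 2, with the second bound in (10), gives
$$[\|g\|^2]\le\Delta/\eta+8T\eta LR\nu+[\eta B^2\mu\mathbf 1_{s>w}]+C\sqrt\delta\,[\nu\kappa].\tag{26}$$

Weyl's inequality gives $\Phi(X_{T'})-\Phi(X_0)\le R\log(2+2\|X_{T'}-X_0\|_2^2/w^2)$. Also $\mathbb E\|X_{T'}-X_0\|_2^2\le CT^2w^2$. Summing Lemma 4 and applying Jensen's inequality therefore gives
$$[\nu\kappa]\le C[\|g\|^2]+CR\nu\log T.\tag{27}$$

All these sums are finite. Substitute (25) and (27) into (26). The coefficient of $[\|g\|^2]$ on the right is at most $C(\delta\ell^4+\sqrt\delta)\le1/2$. Hence each left side in (25)–(27) is at most
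$$C\big(\Delta/\eta+T\eta LR\nu+R\nu\log T\big).$$

If $s\le w$, then $\lambda^2\le\nu\le2\nu\kappa$. Thus $\mathcal E\le\|g\|^2+\eta B^2\mu\mathbf 1_{s>w}+2\nu\kappa$ everywhere, and (14) follows. ∎
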